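# Uniform Error Bounds for Eigenvalue Inequality Systems: A Complete Classification for Linear Combinations of Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inequalities $f(\lambda(L(x)-B))\le c$, where $\lambda$ lists the ordered eigenvalues of a real symmetric matrix and $L$ is linear. For linear $f$ we find all pairs $(f,L)$ for which one error bound constant serves every feasible choice of $B$ and $c$, and we compute the best constant. There are four families. One of them occurs only for matrices of order 4, 8 and 16 and comes from the Hopf fibrations. For locally Lipschitz $f$ we weaken the sufficient conditions of Jourani and Ye. If $f$ is $C^1$ and the sum of its partial derivatives never vanishes, the weakened condition is also necessary for a uniform bound, except for three explicit classes of mappings $L$.

## 1. Introduction

Let $h:\mathbb R^m\to\mathbb R$ be continuous and let $S$ be the solution set of the inequality $h(x)\le0$. An *error bound* for this inequality is an estimate

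$$d(x,S)\le a\,h(x)_+ ,$$

where $d(x,S)$ is the Euclidean distance from $x$ to $S$ and $t_+=\max(t,0)$. The bound is *global* if it holds for all $x$. It is *local* if it holds near a given point or for small residuals.

Hoffman [9] proved that a feasible system of linear inequalities has a global error bound whose constant does not depend on the right-hand side; see [18] for the best constant. Wu and Ye [22] gave subdifferential conditions for lower semicontinuous functions, and Azé and Corvellec [2] characterized error bounds by slopes. Deng [4] and Deng and Hu [5] treated linear matrix inequalities under a Slater condition, and Azé and Hiriart-Urruty [3] treated sums of the largest eigenvalues. Jourani and Ye [11] extended these results to Lipschitz functions of the eigenvalues. Their conditions are only sufficient, and their constant is shown to be optimal only for certain convex systems. Without a Slater condition, Hölder bounds are known for a fixed matrix inequality, with constants that depend on its data [6,16,21].

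Our purpose is to replace the conditions of [11] by exact ones, and in particular to decide when the full conclusion of Hoffman's theorem holds for a linear combination of eigenvalues.

We now describe the systems. Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Write $\lambda(X)=(\lambda_1(X),\dots,\lambda_n(X))$ for the eigenvalues in decreasing order, and $\Lambda_k=\lambda_1+\dots+\lambda_k$. Let $L(x)=\sum_{i=1}^m x_iL_i$ with $L_i\in\mathcal S^n$, and put

$$\mathcal A(x)=L(x)-B,\qquad V=L(\mathbb R^m),\qquad W=\ker L^*=V^\perp .$$

For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$ let $F=f\circ\lambda$. As in [11], the systems are

$$F(X)\le c,\quad X\in\mathcal S^n,\tag{I}$$

$$F(\mathcal A(x))\le c,\quad x\in\mathbb R^m.\tag{II}$$

System (I) is the case of (II) in which $L$ is an isometry onto $\mathcal S^n$. Let $S(B,c)$ be the solution set of (II). We say that $(f,L)$ has the *Hoffman property* if for some $a>0$

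$$d(x,S(B,c))\le a\,[F(L(x)-B)-c]_+\quad\text{for all $x,B,c$ with }S(B,c)\ne\emptyset .\tag{H}$$

The infimum of such $a$ is the *Hoffman constant*.

Theorem 5 gives a sufficient condition for local and global error bounds that contains Theorems 4 and 5 of [11]. Theorem 6 proves converses for $C^1$ functions $f$. Our main result, Theorem 7, lists all pairs with the Hoffman property when $f$ is linear, with no assumption on the signs, order or sum of its coefficients. We do not prove a converse for nonsmooth $f$.

Theorems 5 and 6(i) come from combining the methods of [2,22] with Lewis's subdifferential formula [13]. Theorems 6(ii) and 7 need a new ingredient, a rigidity result for affine spaces of matrices, which is proved in Section 5.

## 2. Preliminaries

We collect here the known results that we use. Our reference for nonsmooth analysis is [20, Chapters 8–10].

**Definition 1.** The *Fréchet subdifferential* $\hat\partial h(x)$ is the set of $p$ such that $h(x+u)\ge h(x)+\langle p,u\rangle+o(\|u\|)$. For continuous $h$, the *limiting subdifferential* $\partial h(x)$ is the set of limits of sequences $p^j\in\hat\partial h(x^j)$ with $x^j\to x$.

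For locally Lipschitz $h$, the mapping $\partial h$ has nonempty values and closed graph, and is locally bounded. If $C$ is closed and convex, with indicator $\delta_C$ and normal cone $N_C$, then $\hat\partial(h+\delta_C)\subset\partial h+N_C$. We also use the chain rule $\partial(F\circ\mathcal A)(x)\subset L^*\partial F(\mathcal A(x))$ and Fan's inequality $\langle X,Y\rangle\le\langle\lambda(X),\lambda(Y)\rangle$.

Let $\mathbb B(x_0,\delta)$ denote an open ball. Call $(x_0,\delta,\epsilon,a)$, with $\delta,\epsilon\in(0,\infty]$ and $a>0$, *admissible* for $h$ if either $h(x_0)\le0$, or $\epsilon\le\delta/(2a)$ and $h<\epsilon$ somewhere in $\mathbb B(x_0,\delta/2)$.

**Theorem 1** [22, Theorem 2.2]. *Let $h$ be continuous and $(x_0,\delta,\epsilon,a)$ admissible. Suppose $\|p\|\ge1/a$ whenever $p\in\partial h(x)$ and $x\in\mathbb B(x_0,\delta)\cap h^{-1}(0,\epsilon)$. Then $S=\{h\le0\}$ is nonempty and $d(x,S)\le ah(x)$ on $\mathbb B(x_0,\delta/2)\cap h^{-1}(0,\epsilon)$.*

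For an orthogonal matrix $U$ we abbreviate $U[y]=U\operatorname{Diag}(y)U^\top$.

**Theorem 2** [13]. *If $\phi:\mathbb R^n\to\mathbb R$ is invariant under permutations, then*

$$\hat\partial(\phi\circ\lambda)(X)=\{U[y]:\ y\in\hat\partial\phi(\lambda(X)),\ X=U[\lambda(X)]\}.$$

The Radon–Hurwitz number of $k=2^{4i+j}\cdot(\text{odd})$, $0\le j\le3$, is $\rho(k)=8i+2^j$. We set $\rho(k)=0$ if $k$ is not an integer. Thus $\rho(k)\le2^{4i+j}$, with equality only if $i=0$.

**Theorem 3** [1]. *A subspace of $\mathcal S^N$ whose nonzero elements are nonsingular has dimension at most $\rho(N/2)+1$.*

**Theorem 4** [15, §11]. *If $N$ is a power of two, the real projective space $\mathbb{RP}^N$ has no smooth embedding in $\mathbb R^{2N-1}$.*

**Definition 2.** Let $n\in\{4,8,16\}$. A *Hopf space* is a subspace

$$\mathcal H=P^\top\operatorname{span}\{I,J_1,\dots,J_{n/2+1}\}\,P\subset\mathcal S^n,$$

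where $P$ is invertible and the $J_i\in\mathcal S^n$ satisfy $J_iJ_j+J_jJ_i=2\delta_{ij}I$. We write $\mathcal H_\theta=\{Z\in\mathcal H:\operatorname{tr}Z=\theta\}$.

Such Clifford systems $(J_i)$ exist in these three orders, and they define the Hopf fibrations [7,19]. The following facts are classical.

**Lemma 1.** *Let $\mathcal H$ be a Hopf space and $\theta\ne0$.*

*(i) A nonzero element of $\mathcal H$ is definite, or semidefinite of rank $n/2$, or has $n/2$ eigenvalues of each sign.*

*(ii) Each $u\ne0$ lies in the kernel of exactly one $Z(u)\in\mathcal H_\theta$.*

*(iii) The semidefinite elements of $\mathcal H_\theta$ form the convex hull of its singular elements.*

*Proof.* Put $J(z)=\sum z_iJ_i$. Since $J(z)^2=\|z\|^2I$ and $\operatorname{tr}J(z)=0$, the eigenvalues of $z_0I+J(z)$ are $z_0\pm\|z\|$, each of multiplicity $n/2$. The law of inertia gives (i).

For distinct unit vectors $z,z'$, the matrices $I-J(z)$ and $I-J(z')$ have a positive definite sum, so their kernels meet only in $0$. The pairs of unit vectors $(z,u)$ with $J(z)u=u$ therefore form a closed $(n-1)$-manifold that projects injectively into the unit sphere of $\mathbb R^n$. By invariance of domain the projection is onto, which gives (ii).

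The set in (iii) is compact and convex, and its boundary in $\mathcal H_\theta$ consists of the singular elements. ∎

## 3. General eigenvalue inequality systems

In this section we give a sufficient condition for error bounds for system (II) and determine when it is necessary.

Let $\mathcal N=\{1,\dots,n-1\}$ and $C=\{\xi\in\mathbb R^n:\xi_1\ge\dots\ge\xi_n\}$. For $\xi\in C$ let $G(\xi)=\{k\in\mathcal N:\xi_k>\xi_{k+1}\}$. The *blocks* of a set $K\subset\mathcal N$ are the intervals obtained by cutting $\{1,\dots,n\}$ after each $k\in K$.

For $\mu,y\in\mathbb R^n$ put $s_k=\sum_{i\le k}(\mu_i-y_i)$. Summation by parts gives

$$\langle\mu-y,\eta\rangle=\sum_{k<n}s_k(\eta_k-\eta_{k+1})+s_n\eta_n.\tag{1}$$

Define

$$M(\mu)=\{y:\ s_n=0,\ \ s_k\ge0\text{ and }s_k(y_k-y_{k+1})\ge0\text{ for all }k\in\mathcal N\},$$

$$K(\mu,y)=\{k\in\mathcal N:s_k=0\},$$

$$D_K(\mu)=\{U[y]:\ U\text{ orthogonal},\ y\in M(\mu),\ K(\mu,y)\supset K\},\qquad D(\mu)=D_\emptyset(\mu).$$

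On each block of $K(\mu,y)$, a vector $y\in M(\mu)$ is nonincreasing and has the same sum as $\mu$. Its first entry there is at most that of $\mu$, and its last entry is at least that of $\mu$. Hence $\min\mu\le y_i\le\max\mu$, and $D_K(\mu)$ is compact. Finally, for $\xi\in C$ let

$$\gamma(\xi)=\min\{\|L^*Y\|:\ Y\in D_{G(\xi)}(\mu),\ \mu\in\partial f(\xi)\}.$$

**Theorem 5.** *Let $f$ be locally Lipschitz, let $h=F\circ\mathcal A-c$, and let $(x_0,\delta,\epsilon,a)$ be admissible for $h$. Suppose that*

$$\gamma(\lambda(\mathcal A(x)))\ge1/a\qquad\forall x\in\mathbb B(x_0,\delta)\cap h^{-1}(0,\epsilon).$$

*Then $S(B,c)\neq\emptyset$ and $d(x,S(B,c))\le ah(x)$ on $\mathbb B(x_0,\delta/2)\cap h^{-1}(0,\epsilon)$.*

**Theorem 6.** *Let $f$ be $C^1$.*

*(i) The inequality $\gamma\ge1/a$ holds on $C$ if and only if all the sets $S(B,c)$ are nonempty and (H) holds with constant $a$.*

*(ii) Suppose that $\sum_i\partial f/\partial\xi_i$ does not vanish on $C$, and that*

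- *some $L_i$ has nonzero trace;*
- *$\dim W\ge2$;*
- *$\dim W\ne n/2+2$ if $n\in\{4,8,16\}$.*

*Then $(f,L)$ has the Hoffman property if and only if $\inf_C\gamma>0$. In that case the Hoffman constant is $1/\inf_C\gamma$.*

None of the three restrictions on $L$ in (ii) can be dropped (Remark 2). The proofs rest on three lemmas and a proposition.

**Lemma 2.** *Let $X\in\mathcal S^n$ and $\xi=\lambda(X)$.*

*(i) Every element of $\partial F(X)$ has the form $U[y]$, where $X=U[\xi]$, $y\in M(\mu)$ and $K(\mu,y)\supset G(\xi)$ for some $\mu\in\partial f(\xi)$.*

*(ii) If $f$ is $C^1$, every such matrix belongs to $\partial F(X)$. More precisely, there are $\xi^j\to\xi$ in $C$ and $y^j\to y$ with $G(\xi^j)=K(\mu,y)$ and $U[y^j]\in\hat\partial F(U[\xi^j])$.*

*Proof.* Let $\eta^\downarrow$ be the decreasing rearrangement of $\eta$, and put $\phi(\eta)=f(\eta^\downarrow)$. Then $F=\phi\circ\lambda$.

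(i) By Theorem 2, a Fréchet subgradient is $U[y]$ with $X=U[\xi]$ and $y\in\hat\partial\phi(\xi)$. After a permutation fixing $\xi$, we may assume $y_k\ge y_{k+1}$ for $k\notin G(\xi)$. Since $\phi=f$ on $C$, we have $y\in\hat\partial(f+\delta_C)(\xi)$. So $y-\mu\in N_C(\xi)$ for some $\mu\in\partial f(\xi)$. By (1), this says that $s_k\ge0$ for all $k$, with equality on $G(\xi)\cup\{n\}$.

This proves the assertion for Fréchet subgradients. It passes to limits because the relation $y\in M(\mu)$ is closed and $G(\xi')\supset G(\xi)$ for $\xi'\in C$ near $\xi$.

(ii) Suppose first that $K(\mu,y)=G(\xi)$. For $\eta$ near $\xi$, the vector $\eta^\downarrow$ is obtained by permuting $\eta$ within the blocks of $G(\xi)$. By (1) and the rearrangement inequality,

$$\langle\mu,\eta^\downarrow-\xi\rangle\ge\langle y,\eta^\downarrow-\xi\rangle\ge\langle y,\eta-\xi\rangle .$$

Hence $y\in\hat\partial\phi(\xi)$, and Theorem 2 applies.

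In general let $K=K(\mu,y)$, and put

$$\xi^j=\xi+j^{-1}\sum_{k\in K}(e_1+\dots+e_k),\qquad \mu^j=\nabla f(\xi^j).$$

Obtain $y^j$ by adding to $y$, on each block of $K$, the mean of $\mu^j-\mu$ over that block. For large $j$ we have $y^j\in M(\mu^j)$ and $K(\mu^j,y^j)=K=G(\xi^j)$, so the first case applies. ∎

Let $\Sigma$ be the closed set of those $X$ that minimize $F$ over $X+V$. The chain rule gives

$$X\in\Sigma\ \Longrightarrow\ \partial F(X)\cap W\ne\emptyset.\tag{2}$$

Part (i) of the next lemma is a version of the slope criterion of [2].

**Lemma 3.** *(i) Property (H) holds with constant $a$ if and only if $\|L^*Y\|\ge1/a$ for all $X\notin\Sigma$ and $Y\in\partial F(X)$.*

*(ii) If (H) holds, then $\Sigma$ is invariant under orthogonal conjugation.*

*Proof.* (i) If $S(B,c)\neq\emptyset$ and $F(\mathcal A(x))>c$, then $\mathcal A(x)\notin\Sigma$. So sufficiency follows from Theorem 1 with $\delta=\epsilon=\infty$.

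Conversely, let $X\notin\Sigma$ and $Y\in\hat\partial F(X)$. For small $t>0$ the set $S(-X,F(X)-t)$ is nonempty, so by (H) it contains a point $x_t$ with $\|x_t\|\le at$. Then

$$-t\ge F(X+L(x_t))-F(X)\ge-at\|L^*Y\|-o(t),$$

whence $\|L^*Y\|\ge1/a$. Since $\Sigma$ is closed, the same holds for limiting subgradients.

(ii) Let $X\in\Sigma$ and take $Y\in\partial F(X)\cap W$. For orthogonal $Q$ near $I$, the subgradient $QYQ^\top\in\partial F(QXQ^\top)$ satisfies $\|L^*(QYQ^\top)\|<1/a$. By (i), $QXQ^\top\in\Sigma$. Thus $\Sigma$ meets each orbit in an open and closed subset, and the orbits are connected. ∎

**Definition 3.** Let $n=n_1+\dots+n_r$ with $n_b\ge1$, and let $t_1,\dots,t_r\in\mathbb R$. Let $\mathcal W\subset\mathcal S^n$ be an affine space whose elements all have trace $\sum n_bt_b$. We say that $\mathcal W$ *splits uniquely* with data $(n_b,t_b)$ if the following holds. For every orthogonal decomposition $\mathcal E:\ \mathbb R^n=E_1\oplus\dots\oplus E_r$ with $\dim E_b=n_b$, exactly one $Y(\mathcal E)\in\mathcal W$ leaves each $E_b$ invariant and has trace $n_bt_b$ on it.

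**Lemma 4.** *Suppose that $f$ is $C^1$ and (H) holds. Let $\xi\in C$ and $\mu=\nabla f(\xi)$. Let $K$ be maximal among the sets $K\supset G(\xi)$ with $D_K(\mu)\cap W\ne\emptyset$. Let $n_b$ be the size of the $b$th block of $K$, and $t_b$ the mean of $\mu$ on that block. Then*

$$\mathcal W=\{Y\in W:\operatorname{tr}Y=\textstyle\sum_i\mu_i\}$$

*splits uniquely with data $(n_b,t_b)$. Moreover, let $y(\mathcal E)$ list the eigenvalues of $Y(\mathcal E)$ on $E_1,\dots,E_r$ in turn, each group in decreasing order. Then $y(\mathcal E)\in M(\mu)$ and $K(\mu,y(\mathcal E))=K$.*

*Proof.* Take $U[y]\in W$ with $y\in M(\mu)$ and $K(\mu,y)\supset K$. By maximality, $K(\mu,y)=K$. Let $\xi^j,y^j$ be as in Lemma 2(ii). Since $L^*(U[y^j])\to0$, Lemma 3(i) shows that $U[\xi^j]\in\Sigma$ for large $j$.

Given $\mathcal E$, choose an orthogonal $Q$ whose columns in the $b$th block span $E_b$. By Lemma 3(ii), $Q[\xi^j]\in\Sigma$. By (2) and Lemma 2(i), there are $U_j[z^j]\in W$ with

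$$U_j[\xi^j]=Q[\xi^j],\qquad z^j\in M(\nabla f(\xi^j)),\qquad K(\nabla f(\xi^j),z^j)\supset K.$$

As $G(\xi^j)=K$, the columns of $U_j$ in the $b$th block also span $E_b$. A convergent subsequence yields $Y=U_\infty[z]\in W$ that leaves each $E_b$ invariant, with $z\in M(\mu)$ and $K(\mu,z)\supset K$. By maximality, $K(\mu,z)=K$. This proves existence, and the last assertion will follow from uniqueness.

If $Y$ were not unique, some nonzero $H\in W$ would leave each $E_b$ invariant and be traceless on it. Let $z(t)$ list the eigenvalues of $Y+tH$ as in the statement, and consider the sums $s_k$ for the pair $(\mu,z(t))$. They are continuous in $t$ and vanish on $K\cup\{n\}$. The others are positive at $t=0$. If $k$ is the first index of a block on which $H\ne0$, then $s_k\to-\infty$ as $t\to\infty$. At the first $t>0$ where a further $s_k$ vanishes, we have $z(t)\in M(\mu)$ and $K(\mu,z(t))\supsetneq K$. This contradicts maximality. ∎

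**Proposition 1.** *Suppose that $\mathcal W$ splits uniquely and $r\ge2$. Then one of the following holds.*

*(S) $t_1=\dots=t_r$, and $Y(\mathcal E)=t_1I$ for every $\mathcal E$.*

*(F) Every $n_b$ equals $1$, and $\mathcal W$ is parallel to the space of all traceless matrices.*

*(P) $r=2$, $n\in\{4,8,16\}$, one $n_b$ equals $1$, and for this $b$ we have $\mathcal W=t_bI+\mathcal H_\theta$, where $\mathcal H$ is a Hopf space and $\theta\ne0$.*

In case (P), comparing traces shows that $t_1\ne t_2$. The proposition is proved in Section 5.

*Proof of Theorem 5.* By the chain rule and Lemma 2(i), every $p\in\partial h(x)$ satisfies $\|p\|\ge\gamma(\lambda(\mathcal A(x)))$. Apply Theorem 1. ∎

*Proof of Theorem 6.* (i) If $\gamma\ge1/a$, apply Theorem 5 with $\delta=\epsilon=\infty$. Conversely, if all the sets $S(B,c)$ are nonempty, then $\Sigma=\emptyset$. Lemmas 3(i) and 2(ii) now give $\gamma\ge1/a$.

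(ii) By (i), it suffices to show that (H) forces $\Sigma=\emptyset$, since then every $S(B,c)$ is nonempty by Lemma 3(i) and Theorem 1. Suppose $X\in\Sigma$. By (2) and Lemma 2(i), Lemma 4 applies to $\xi=\lambda(X)$. Since $\sum\mu_i\ne0$, the space $W$ is the linear span of $\mathcal W$ and $\dim W=\dim\mathcal W+1$.

If $r=1$, then $\dim W=1$. In case (S) we get $I\in W$, and in case (F) we get $W=\mathcal S^n$; in both cases every $L_i$ is traceless. In case (P), $\dim W=n/2+2$. Each possibility is excluded by hypothesis. ∎

**Remark 1.** Theorem 5 contains Theorems 4 and 5 of [11]. Every $Y\in D(\mu)$ has trace $\sum\mu_i$, so $\|Y\|\ge|\sum\mu_i|/\sqrt n$. This is the estimate used in [11] for system (I).

For system (II), it is assumed in [11] that $L(d)\succeq\sigma I$ for some $d$ and $\sigma>0$. It is also assumed that the relevant subgradients $\mu$ satisfy $\sum\mu_i\ge\gamma_0>0$ and a sign condition. By Lemma 2, $D(\mu)=\partial\langle\mu,\lambda\rangle(0)$, so [11, Lemma 3] gives $\langle Y,L(d)\rangle\ge\sigma\gamma_0$ on $D(\mu)$. Hence $\gamma\ge\sigma\gamma_0/\|d\|$ at the relevant points.

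## 4. Systems given by a linear combination of eigenvalues

Throughout this section $F(X)=\sum_i\alpha_i\lambda_i(X)$, where $\alpha\in\mathbb R^n$ is arbitrary. Put

$$A_k=\alpha_1+\dots+\alpha_k,\qquad\bar\alpha=A_n/n,\qquad\alpha^*=(-\alpha_n,\dots,-\alpha_1).$$

We have $\langle\alpha^*,\lambda(-X)\rangle=F(X)$ and $D_K(\alpha^*)=-D_{n-K}(\alpha)$. So replacing $\alpha$ by $\alpha^*$ affects neither the Hoffman property nor the Hoffman constant.

**Theorem 7.** *The system $\sum_i\alpha_i\lambda_i(L(x)-B)\le c$ has the Hoffman property if and only if one of the following holds.*

*(a) $D(\alpha)\cap W$ is empty or equals $\{\bar\alpha I\}$.*

*(b) $W=\mathbb RY$, where $\operatorname{tr}Y=A_n\ne0$ and $\Lambda_k(Y)<A_k$ for all $k\in\mathcal N$.*

*(c) $V=\{0\}$, or $V=\mathbb RI$ and $A_n=0$.*

*(d) $n\in\{4,8,16\}$ and, after possibly replacing $\alpha$ by $\alpha^*$, the number $\theta=A_n-n\alpha_1$ is nonzero and*

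$$\{Y\in W:\operatorname{tr}Y=A_n\}=\alpha_1I+\mathcal H_\theta$$

*for a Hopf space $\mathcal H$ with the following property. If $Z\in\mathcal H_\theta$ is singular and $z_2\ge\dots\ge z_n$ are its eigenvalues with one zero deleted, then*

$$z_2+\dots+z_k<A_k-k\alpha_1,\qquad k=2,\dots,n-1.\tag{3}$$

*In these cases the Hoffman constant is $\max\{1/\|L^*Y\|:Y\in\Gamma\}$, with $\max\emptyset=0$. Here $\Gamma=D(\alpha)$ if $D(\alpha)\cap W=\emptyset$, and then every $S(B,c)$ is nonempty. Otherwise $\Gamma$ is the union of those sets $D_{\{k\}}(\alpha)$, $k\in\mathcal N$, that do not meet $W$.*

By Remark 1, the hypothesis of [11, Theorem 7] is a special case of $D(\alpha)\cap W=\emptyset$.

*Proof. Necessity.* Assume (H). If $D(\alpha)\cap W=\emptyset$, then (a) holds. Otherwise apply Lemma 4 with $\xi=0$, and Proposition 1, to each maximal set $K$.

If $K=\emptyset$, then $\mathcal W=\{Y\}$ with $\Lambda_k(Y)<A_k$ on $\mathcal N$. When $A_n\ne0$ this is (b). When $A_n=0$, the set $\mathcal W$ is a linear space, so $Y=0$ and (a) holds.

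If (F) holds for some $K$, then $V\subset\mathbb RI$. Since $W$ contains a matrix of trace $A_n$, we obtain (c).

If (P) holds for some $K$, we may assume $K=\{1\}$ after passing to $\alpha^*$. The singular elements of $\mathcal H_\theta$ are the matrices $Y(\mathcal E)-\alpha_1I$, and the equality $K(\alpha,y(\mathcal E))=\{1\}$ is (3). So (d) holds.

In the remaining case every maximal $K$ is of type (S), and hence equals $K_0=\{k\in\mathcal N:A_k=k\bar\alpha\}$. Let $U[y]\in W$ with $y\in M(\alpha)$. Then $K(\alpha,y)\subset K_0$, so on each block of $K(\alpha,y)$ the vector $y$ is nonincreasing with mean $\bar\alpha$. Therefore $\sum_{i\le k}y_i\ge k\bar\alpha=A_k$ for $k\in K_0$, which forces $K(\alpha,y)=K_0$. Uniqueness of the splitting gives $U[y]=\bar\alpha I$, so (a) holds.

*Sufficiency and the constant.* If $D(\alpha)\cap W=\emptyset$, then $\inf_C\gamma=\gamma(0)>0$ and Theorem 6(i) gives all the assertions. Otherwise we shall find $K^\circ\subset\mathcal N$ such that

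(A) $D_{\{k\}}(\alpha)\cap W=\emptyset$ for $k\in\mathcal N\setminus K^\circ$;

(B) $X\in\Sigma$ whenever $G(\lambda(X))\subset K^\circ$.

These two properties suffice. By (B), (2) and Lemma 2(i), the set $D_{\{k\}}(\alpha)$ meets $W$ for each $k\in K^\circ$. So $\Gamma=\bigcup_{k\notin K^\circ}D_{\{k\}}(\alpha)$, a compact set disjoint from $W$. By (B) and Lemma 2(i), $\partial F(X)\subset\Gamma$ for $X\notin\Sigma$. Conversely, if $k\notin K^\circ$, each $Y\in D_{\{k\}}(\alpha)$ is a subgradient at some $X$ with $G(\lambda(X))=\{k\}$, and this $X$ is not in $\Sigma$ by (A) and (2). Lemma 3(i) now gives (H) and the constant.

In case (a) take $K^\circ=K_0$. Property (A) holds because the only element of $D(\alpha)\cap W$ is $\bar\alpha I$. That this matrix lies in $D(\alpha)$ means $A_k\ge k\bar\alpha$ for all $k$. By (1),

$$F(X)=\langle\bar\alpha I,X\rangle+\sum_{k<n}(A_k-k\bar\alpha)(\lambda_k(X)-\lambda_{k+1}(X)).$$

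The first term is constant along $V$, so (B) follows.

In case (b) take $K^\circ=\emptyset$. No $k$ eigenvalues of $Y$ sum to $A_k$, which gives (A). By Fan's inequality and (1), $F\ge\langle Y,\cdot\rangle$, with equality on $\mathbb RI$. This gives (B).

In case (c), $F$ is constant along $V$ and we take $K^\circ=\mathcal N$.

In case (d) take $K^\circ=\{1\}$. To prove (A), let $U[y]\in W$ with $y\in M(\alpha)$, and put $Z=U[y]-\alpha_1I\in\mathcal H_\theta$. Let $\{1,\dots,k\}$ be the first block of $K(\alpha,y)$. If $k=n$, then $K(\alpha,y)=\emptyset$. If $k=1$, then $Z$ is singular and (3) gives $K(\alpha,y)=\{1\}$.

Suppose $1<k<n$. Then $y_1,\dots,y_k\le\alpha_1$, so $A_k-k\alpha_1\le0$. By (3) and Lemma 1(i), this forces $\theta<0$ and $k>n/2$. Thus $Z$ has more than $n/2$ nonpositive eigenvalues, and it is negative semidefinite by Lemma 1(i). Lemma 1(iii), the convexity of $\Lambda_k$ and (3) give

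$$\Lambda_k(Z)<A_k-k\alpha_1=\sum_{i\le k}(y_i-\alpha_1).$$

This is impossible, so (A) holds.

To prove (B), let $X=\beta I+\tau uu^\top$ with $\|u\|=1$ and $\tau\ge0$, and let $X'\in X+V$. For a unit vector $v$ put $Y_v=\alpha_1I+Z(v)\in W$. Then

$$\langle Y_v,X'\rangle=\langle Y_v,X\rangle=F(X)+\tau\,u^\top Z(v)u.\tag{4}$$

If $\theta<0$, take $v=u$. By (3), $\Lambda_k(Y_u)\le A_k$ for all $k$, so Fan's inequality and (1) give $F(X')\ge\langle Y_u,X'\rangle=F(X)$.

If $\theta>0$, let $v$ be an eigenvector for $\lambda_1(X')$. Fan's inequality on $v^\perp$, together with (1) and (3), gives $F(X')\ge\langle Y_v,X'\rangle$. Since $Z(v)\succeq0$, equation (4) yields $F(X')\ge F(X)$. ∎

**Example 1.** Case (d) occurs in each of the three orders. Let $W=\mathcal H=\operatorname{span}\{I,J_1,\dots,J_{n/2+1}\}$ and

$$\alpha=(2,\dots,2,1,\dots,1)+e_2-e_n,$$

where each of the two values is repeated $n/2$ times. Then $\theta=-n/2$, the singular elements of $\mathcal H_\theta$ have eigenvalues $0$ and $-1$, and (3) holds with slack $1$. None of (a), (b), (c) holds. For $n=4$ the system is

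$$(2\lambda_1+3\lambda_2+\lambda_3)\left(\begin{pmatrix}R&T\\T&-R\end{pmatrix}-B\right)\le c,\qquad R,T\in\mathcal S^2.$$

For system (I), the constant $\sqrt n/|A_n|$ is obtained in [11, Theorem 6] and shown there to be optimal in two convex cases. We can now give the optimal constant under the same hypothesis for all $\alpha$ and $c$.

**Corollary 1.** *Let $A_n\ne0$, and let $\hat\alpha$ be the projection of $\alpha$ onto the cone of nondecreasing vectors. For every $c$, the smallest global error bound constant for $\sum\alpha_i\lambda_i(X)\le c$ on $\mathcal S^n$ is $1/\|\hat\alpha\|$. It equals $\sqrt n/|A_n|$ if and only if $A_k\ge k\bar\alpha$ for all $k$.*

*Proof.* Translation by multiples of $I$ shows that the smallest constant does not depend on $c$. By Theorem 7 with $W=\{0\}$, it is $1/\min\{\|y\|:y\in M(\alpha)\}$.

By (1), the optimality conditions for the projection are $s_n=0$, $s_k\ge0$ and $s_k(\hat\alpha_k-\hat\alpha_{k+1})=0$ for the pair $(\alpha,\hat\alpha)$. Hence $\hat\alpha\in M(\alpha)$. For any $y\in M(\alpha)$, (1) gives $\langle y,\hat\alpha\rangle\ge\langle\alpha,\hat\alpha\rangle=\|\hat\alpha\|^2$, so $\|y\|\ge\|\hat\alpha\|$.

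Finally, $\|\hat\alpha\|=|A_n|/\sqrt n$ exactly when $\hat\alpha$ is constant. By the optimality conditions, this means $A_k\ge k\bar\alpha$ for all $k$. ∎

Next we specialize system (II) to one eigenvalue and to sums of the largest eigenvalues. Note that (3) with $k=2$ requires $\alpha_2-\alpha_1>z_2\ge0$.

**Corollary 2.** *Let $L\ne0$ and $2\le k\le n$. The system $\lambda_k(L(x)-B)\le c$ has the Hoffman property if and only if, for each subspace $E\subset\mathbb R^n$ of dimension $n-k+1$, some $L(d)$ is positive definite on $E$.*

*Proof.* A vector $y\in M(e_k)$ is nonnegative, and $s_{k-1}\ge0$ forces $y_1=\dots=y_{k-1}=0$. It follows, in agreement with [13,14], that

$$D(e_k)=\{Y\succeq0:\operatorname{tr}Y=1,\ \operatorname{rank}Y\le n-k+1\}.$$

By separation, the stated condition is equivalent to $D(e_k)\cap W=\emptyset$. This set contains no scalar matrix. Case (b) fails because $A_1=0$, and (c) fails because $L\ne0$.

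In case (d), the requirement $\alpha_2>\alpha_1$ leaves only $\alpha=e_2$ and $\alpha^*=-e_1$. For the former, the last inequality in (3) reads $1<1$. For the latter, $z_2\ge2(n-1)/n>1$ violates the first inequality. ∎

**Corollary 3.** *Let $L\ne0$ and $1<\kappa<n$. The system $\Lambda_\kappa(L(x)-B)\le c$ has the Hoffman property if and only if either $\Lambda_\kappa(L(d))<0$ for some $d$, or $W=\mathbb RY$ with $0\prec Y\prec I$ and $\operatorname{tr}Y=\kappa$.*

*Proof.* Here $D(\alpha)=\partial\Lambda_\kappa(0)=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y=\kappa\}$ by [17]. By separation, the first alternative says that this set misses $W$. The second alternative is (b). If $W$ meets $D(\alpha)$ only in the relative interior point $(\kappa/n)I$, then $W=\mathbb RI$, which again falls under (b). Cases (c) and (d) cannot occur. ∎

**Remark 2.** Each restriction on $L$ in Theorem 6(ii) is needed. In each of the following examples (H) holds although $\gamma(0)=0$, and only one restriction fails.

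- For $\alpha=(2,0,1,\dots,1)$, the set $M(\alpha)$ consists of the vectors $(1+t,1-t,1,\dots,1)$ with $0\le t\le1$. So (a) holds for $W=\operatorname{span}\{I,H\}$, where $H$ is traceless of rank at least three.
- In the second alternative of Corollary 3, take $Y$ nonscalar.
- In Example 1, replace $\mathcal H$ by $\mathcal H'=P^\top\mathcal HP$, with $P$ close to $I$ and $I\notin\mathcal H'$. Let $W$ be the span of $2I+\mathcal H'_\theta$. Then (3) persists and $I\notin W$.

## 5. Matrix spaces that split uniquely

It remains to prove Proposition 1. We begin with the case of two subspaces. Topological obstructions of the kind used here are familiar from the study of eigenvalue crossings [8,12]. Write $\mathcal W_0=\mathcal W-\mathcal W$ and $\ell=\dim\mathcal W_0$.

**Lemma 5.** *If $r=2$ and $n\ge3$, then (S) or (P) holds.*

*Proof.* Assume $p=n_1\le n_2=q$. Regard $Y$ as a function of $E=E_1$ on the Grassmannian of $p$-dimensional subspaces. If $\Pi$ is the orthogonal projector onto $E$, then $Y(E)$ is the unique solution in $\mathcal W$ of the linear equations

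$$Y\Pi=\Pi Y,\qquad\operatorname{tr}(\Pi Y)=pt_1.$$

Hence $Y$ is real analytic. If it is constant, its value leaves every $E$ invariant, so it is scalar and (S) holds. Assume from now on that $Y$ is not constant.

Let $X^{[p]}$ be the $p$th additive compound of $X$. It is symmetric of order $\binom np$ and linear in $X$, and its eigenvalues are the sums $\sigma_J(X)=\sum_{i\in J}\lambda_i(X)$ with $|J|=p$.

The image of $Y$ is compact, and it is the zero set in $\mathcal W$ of the polynomial $\det(X^{[p]}-pt_1I)$. It is therefore a proper algebraic subset of $\mathcal W$. Consequently

$$\operatorname{rank}dY\le\ell-1\ \text{ everywhere},\qquad\ell\ge2.\tag{5}$$

By uniqueness, $\sigma_J(H)\ne0$ for all $H\in\mathcal W_0\setminus\{0\}$ and $|J|=p$.

*Step 1: $n$ is even, $p$ is odd, and*

$$\lambda_{n/2}(H)>\lambda_{n/2+1}(H)\qquad\forall H\in\mathcal W_0\setminus\{0\}.\tag{6}$$

The set $\mathcal W_0\setminus\{0\}$ is connected, so each $\sigma_J$ has constant sign on it. Put $J^*=\{n+1-i:i\in J\}$. Since $\sigma_J(-H)=-\sigma_{J^*}(H)$, the numbers $\sigma_J(H)$ and $\sigma_{J^*}(H)$ have opposite signs. Thus no $J$ of size $p$ equals $J^*$, which forces $n$ even and $p$ odd.

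Now let $J$ consist of $n/2$ and of the pairs $i,\,n+1-i$ with $i\le(p-1)/2$. Then $\sigma_J-\sigma_{J^*}=\lambda_{n/2}-\lambda_{n/2+1}$, and (6) follows.

*Step 2: $\ell\le n/2+1$, with equality only if $n\in\{4,8,16\}$.*

Apply Theorem 3 to the matrices $H^{[p]}$, $H\in\mathcal W_0$. It gives $\ell\le\rho\big(\tfrac12\binom np\big)+1$. By Legendre's formula, the largest power of two dividing $\binom np$ is at most $n$. The claim follows from the stated properties of $\rho$.

*Step 3: $p=1$ and $\ell=n/2+1$.*

Let $\Omega$ be the set of $E$ where $dY\ne0$ and the number of distinct eigenvalues of $Y(E)$ is maximal. By analyticity, $\Omega$ is open and dense. On $\Omega$ the eigenvalues and spectral projectors of $Y(E)$ are smooth.

Fix $E\in\Omega$ and a nonzero $\dot Y\in\mathcal W_0$ in the image of $dY$ at $E$. Differentiating $YR=\beta R$ for a spectral projector $R$ gives $R\dot YR=\dot\beta R$. If $R$ had rank greater than $n/2$, the Courant–Fischer theorem would give $\lambda_{n/2+1}(\dot Y)\ge\dot\beta\ge\lambda_{n/2}(\dot Y)$, contrary to (6). So, if $p_j$ and $q_j$ are the multiplicities of the $j$th distinct eigenvalue of $Y(E)$ on $E$ and on $E^\perp$, then

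$$p_j+q_j\le n/2.$$

A tangent vector to the Grassmannian at $E$ is a linear map $T:E\to E^\perp$. Differentiating $Y\Pi=\Pi Y$ shows that $dY(T)=0$ implies $Y|_{E^\perp}T=TY|_E$. Such maps form a space of dimension $\sum p_jq_j$. With (5) and Step 2 we obtain

$$pq-\sum_jp_jq_j\le\operatorname{rank}dY\le\ell-1\le n/2.\tag{7}$$

We claim that $\sum p_jq_j\le pq/2$. This is clear if every $q_j\le q/2$. If $q_i>q/2$, then $p_i<p/2$ and

$$\sum_jp_jq_j\le p_iq_i+(p-p_i)(q-q_i)=\frac{pq}2+2\Big(p_i-\frac p2\Big)\Big(q_i-\frac q2\Big)<\frac{pq}2.$$

Hence (7) gives $pq\le p+q$. Since $p$ is odd and $p\le q$, we have $p=1$.

The left side of (7) is now $n-\nu$, where $\nu\le n/2$ is the multiplicity of the eigenvalue $t_1$. So equality holds throughout (7) on $\Omega$. Therefore $\nu=n/2$, $\ell=n/2+1$ and $n\in\{4,8,16\}$.

*Step 4: $\mathcal Z=\mathcal W-t_1I$ is a slice of a Hopf space.*

The singular elements of $\mathcal Z$ are the matrices $Y(E)-t_1I$. By Step 3 and continuity, they all have nullity at least $n/2$. They form a compact set, which contains a manifold of dimension $\ell-1$ because $dY$ has that rank on $\Omega$.

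Factor the polynomial $\det|_{\mathcal Z}$ into irreducible real polynomials. The points where two distinct factors vanish, or where one factor vanishes together with its gradient, form a set of dimension at most $\ell-2$. So there is a singular matrix at which exactly one factor $\psi$ vanishes, and does so to first order. The determinant vanishes there to order at least the nullity. Hence $\psi^{n/2}$ divides it.

The zero set of $\psi$ is compact, so $\psi$ is not affine. Comparing degrees, $\psi$ is quadratic and $\det|_{\mathcal Z}$ is a multiple of $\psi^{n/2}$. Since $\det H\ne0$ on $\mathcal W_0\setminus\{0\}$, the quadratic part of $\psi$ is definite. The singular elements of $\mathcal Z$ therefore form an ellipsoid

$$\{Z_0+H:\ H\in\mathcal W_0,\ \omega(H)=1\},$$

where $\omega$ is a positive definite quadratic form and $Z_0$ is nonsingular.

If $\omega(H)=1$, both $Z_0+H$ and $Z_0-H$ have nullity at least $n/2$, so $(Z_0^{-1}H)^2=I$. Take an $\omega$-orthonormal basis $H_1,\dots,H_\ell$ and put $R_i=Z_0^{-1}H_i$. By polarization,

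$$R_iR_j+R_jR_i=2\delta_{ij}I.$$

The $R_i$ generate a finite group. Averaging over it gives $\Theta\succ0$ with $R_i^\top\Theta=\Theta R_i$. Also $R_i^\top Z_0=Z_0R_i$. So $\Theta^{-1}Z_0$, which is self-adjoint for the inner product defined by $\Theta$, commutes with every $R_i$.

On an eigenspace of $\Theta^{-1}Z_0$ of dimension $n'$, the $R_i$ are self-adjoint for this inner product and their nontrivial linear combinations are invertible. Theorem 3 gives $n/2+1=\ell\le n'/2+1$, so $n'=n$. Hence $Z_0$ is a multiple of $\Theta$, say $Z_0=\pm P^\top P$.

The matrices $J_i=PR_iP^{-1}=\pm P^{-\top}H_iP^{-1}$ are symmetric and satisfy the relations of Definition 2. Thus $\mathcal H=\operatorname{span}\{Z_0,H_1,\dots,H_\ell\}$ is a Hopf space, and $\mathcal Z=\mathcal H_\theta$ with $\theta=\operatorname{tr}Z_0\ne0$. ∎

*Proof of Proposition 1.* Suppose first that every $n_b=1$. Then $\mathcal W$ contains all matrices $U[(t_1,\dots,t_n)]$. If the $t_b$ are all equal, (S) holds. If not, exchanging two eigenvectors shows that $uu^\top-vv^\top\in\mathcal W_0$ for all orthonormal $u,v$. These matrices span the traceless ones, so (F) holds.

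We may now assume $n_1\ge2$ and, by Lemma 5, $r\ge3$. We use the following reduction. Fix some of the subspaces $E_b$, and consider the elements of $\mathcal W$ that leave each of them invariant with the prescribed trace. Their restrictions to the orthogonal complement of the fixed subspaces form an affine space, which splits uniquely with the remaining data.

In particular, Lemma 5 applies to each pair of indices $(1,b)$. Such a pair is of type (S) if $t_b=t_1$, and of type (P) with $n_b=1$ otherwise. If all these pairs are of type (S), then (S) holds for $\mathcal W$.

Suppose instead that $t_2\ne t_1$. Then $n_2=1$ and $n_1=2k-1$ with $k\in\{2,4,8\}$. By Lemma 1(i), $t_2$ is an eigenvalue of $Y(\mathcal E)|_{E_1}$ of multiplicity $k-1\ge1$. So the pair $(1,3)$ is not of type (S), and $n_3=1$. By the reduction we may assume $r=3$ and $n=2k+1$. We shall derive a contradiction.

For $v\ne0$ let $\mathcal U_v=\{H\in\mathcal W_0:Hv=0\}$. Fixing $E_3=\mathbb Rv$ shows that $\mathcal U_v$ is the traceless part of a Hopf space $\mathcal H$ on $v^\perp$. It has dimension $k+1$. Applying the rank–nullity theorem to $H\mapsto Hv$, we get

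$$\ell\le(k+1)+(2k+1)\le4k.$$

Let $w$ be independent of $v$, and let $w'$ be its component in $v^\perp$. Subtract the element $Z(w')$ of Lemma 1(ii) from a definite element of $\mathcal H_\theta$. The result is a matrix $H\in\mathcal U_v$ with $w^\top Hw\ne0$ and $v^\top Hv=0$.

Define a symmetric bilinear map $\Phi$ with values in the dual of $\mathcal W_0$ by $\Phi(v,w)(H)=v^\top Hw$. By what we have just shown, $\Phi(v,v)$ and $\Phi(w,w)$ are linearly independent whenever $v$ and $w$ are. Following Hopf [10], consider the map

$$\mathbb Rv\longmapsto\Phi(v,v)/\|\Phi(v,v)\|$$

from $\mathbb{RP}^{2k}$ to the sphere of dimension $\ell-1$. It is injective, and it omits the antipodes of its values.

It is also an immersion. Otherwise $\Phi(v,w)=\beta\Phi(v,v)$ for some independent $v,w$. Then $u=w-\beta v$ satisfies $\Phi(v,u)=0$, so $\Phi(v+u,v+u)=\Phi(v-u,v-u)$, although $v+u$ and $v-u$ are independent.

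Stereographic projection now embeds $\mathbb{RP}^{2k}$ smoothly in $\mathbb R^{\ell-1}\subset\mathbb R^{4k-1}$. Since $2k$ is a power of two, this contradicts Theorem 4. ∎
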